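# Fractional Packing in Ideal Clutters with Amortized Line Searches

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic combinatorial scheme that finds an optimal fractional packing in an ideal clutter on $n$ vertices, given minimization oracles for the clutter and its blocker. Matsuoka's scheme uses at most $n$ minimizations for the clutter and $n^2$ for the blocker. Ours keeps the first bound and lowers the second to $n(3\log_2\kappa+8)$, where $\kappa\le n$ is the largest size of an intersection of an edge with a minimal vertex cover. The packing still has at most $n$ edges. For even $n\ge4$, every deterministic algorithm for general ideal clutters in this oracle model needs more than $n/4$ calls in the worst case, so the total is optimal up to a logarithmic factor. For dijoins in a simple digraph $(N,A)$, the number of minimum dicut computations falls from $O(|N|^2)$ to $|A|+O(|N|\log|N|)$.

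## 1 Introduction

A *clutter* $\mathcal C=(V,\mathcal E)$ consists of a set $V$ of $n$ *vertices* and a family $\mathcal E$ of pairwise incomparable subsets of $V$, called *edges*. We assume that $\mathcal E\neq\emptyset$ and $\emptyset\notin\mathcal E$. A *cover* is a set of vertices meeting every edge. The minimal covers form a clutter $(V,\mathcal B)$, the *blocker* of $\mathcal C$ [4].

Given capacities $w\in\mathbb R_+^V$, put $\tau(w)=\min\{w(B)\mid B\in\mathcal B\}$. A *fractional packing* is a feasible solution of

$$\max\Big\{\sum_{E\in\mathcal E}y_E \;\Big|\; \sum_{E\in\mathcal E}y_E\chi_E\le w,\ y\ge \mathbf 0\Big\},\tag{1}$$

where $\chi_E$ is the characteristic vector of $E$. The clutter is *ideal* if the value of (1) equals $\tau(w)$ for every $w\ge\mathbf 0$. Paths between two terminals, rooted arborescences, $T$-joins and dijoins all give ideal clutters. The blocker of an ideal clutter is ideal [6, 13].

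We study how to solve (1) exactly when an ideal clutter is given by two oracles. For a nonnegative vector on $V$, **Oracle MINC** returns a minimum weight member of $\mathcal E$, and **Oracle MINB** returns a minimum weight member of $\mathcal B$. Ties are broken arbitrarily.

Matsuoka [15] solved this problem with at most $n$ calls to MINC and $n^2$ calls to MINB. His scheme generalizes algorithms of Gabow and Manu [9] for arborescences and of Barahona [1] for $T$-joins. General methods for linear programs with a separation oracle also apply, and need only MINC. These include the ellipsoid method [11] and the algorithm of Dadush, Végh and Zambelli [3]. The latter finds exact primal and dual solutions with $O(n^2\log(n/\delta))$ calls, where $\delta\le1$ is a condition number. Much faster methods exist for particular clutters, such as the randomized algorithm of [5] for arborescences with unit capacities.

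Our bounds involve two parameters, neither of which the algorithm needs to know:

$$\kappa=\max\{|B\cap E|\mid B\in\mathcal B,\ E\in\mathcal E\},\qquad \rho=\dim\operatorname{span}\{(\chi_B,-1)\mid B\in\mathcal B\}.$$

Logarithms are to base 2 unless indicated. Our main result, Theorem 3.8, finds an optimal packing of at most $n$ edges with at most $n$ calls to MINC and at most

$$\min\{\,n(3\log\kappa+8),\ \ n+4\rho\log(2n)\,\}$$

calls to MINB. This is always $O(n\log n)$, and it is $O(n)$ if $\kappa$ is bounded or $\rho=O(n/\log n)$. The remaining work is $O(n)$ arithmetic operations per call, amortized. Proposition 3.9 gives a linear lower bound for deterministic algorithms.

We retain the framework of [15], which repeatedly chooses an edge compatible with the known tight constraints and packs it as far as possible by a discrete Newton search. The new ingredient is the rule for choosing what to pack. A search typically encounters several covers that do not end up tight. We save these on a stack and choose the next step so that it moves the top cover toward tightness. A long search then forces later steps at many different scales. Since there are only $n$ steps, long searches must be rare.

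For a single search we use an inequality of Radzik [16]. Geometrically decreasing quantities also underlie the single-search analyses of Goemans, Gupta and Jaillet [10] and of Dadush, Koh, Natura and Végh [2]. In particular, the slacks $\sigma_j$ below correspond to the Bregman divergences used in [2]. Our contribution is the selection rule and the amortization across searches that it permits.

Section 2 fixes notation. Section 3 describes and analyzes the scheme and proves the lower bound. Section 4 treats dijoins.

## 2 Preliminaries

The *slack* of $B\in\mathcal B$ with respect to $w$ is $s(B)=w(B)-\tau(w)\ge0$. We call $B$ *tight* if $s(B)=0$.

Our scheme either packs an edge or discards capacity at a vertex. To treat both operations together, define a *move* to be a pair $a=(X,\varepsilon)$ of one of two kinds: an *edge move* $(E,1)$ with $E\in\mathcal E$, or a *vertex move* $(\{v\},0)$ with $v\in V$. The *slope* of $B\in\mathcal B$ under $a$ is

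$$g_a(B)=|B\cap X|-\varepsilon\in\{0,1,\dots,\kappa\}.$$

Let $W=\{v\in V\mid w(v)=0\}$, and let $\mathcal D$ be a nonempty list of tight members of $\mathcal B$, with repetitions allowed. A move is *admissible* if $X\cap W=\emptyset$ and $g_a(D)=0$ for all $D\in\mathcal D$.

The scheme uses ideality only through the following lemma.

**Lemma 2.1.** *If $\tau(w)>0$, there is an admissible edge move. If $P\in\mathcal B$ has $s(P)>0$, there is an admissible move $a$ with $g_a(P)\ge1$.*

*Proof.* An optimal packing, together with its unused capacities, gives coefficients $\mu_a\ge0$ for the moves $a=(X_a,\varepsilon_a)$ such that

$$w=\sum_a\mu_a\chi_{X_a},\qquad \tau(w)=\sum_a\mu_a\varepsilon_a.$$

Hence $s(B)=\sum_a\mu_ag_a(B)$ for every $B\in\mathcal B$. All terms in these sums are nonnegative, so every move with $\mu_a>0$ is admissible. If $\tau(w)>0$, one of these moves is an edge move. If $s(P)>0$, one of them has $g_a(P)>0$. □

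For a move $a=(X,\varepsilon)$, let $\beta(a)=\min\{w(v)\mid v\in X\}$. Define its *packing capacity* by

$$\alpha(a)=\min\Big(\{\beta(a)\}\cup\Big\{\frac{s(B)}{g_a(B)}\;\Big|\;B\in\mathcal B,\ g_a(B)>0\Big\}\Big).$$

**Lemma 2.2.** *Let $a=(X,\varepsilon)$ be admissible, and put $w'=w-\alpha(a)\chi_X$. Then $w'\ge\mathbf 0$ and $\tau(w')=\tau(w)-\varepsilon\alpha(a)$. The slack of $B$ with respect to $w'$ is $s(B)-\alpha(a)g_a(B)$.*

*Proof.* We have $w'\ge\mathbf0$ because $\alpha(a)\le\beta(a)$. For each $B\in\mathcal B$,

$$w'(B)-\big(\tau(w)-\varepsilon\alpha(a)\big)=s(B)-\alpha(a)g_a(B)\ge0,$$

with equality for the members of the nonempty list $\mathcal D$. □

In particular, slacks never increase under these updates, and tight covers stay tight.

## 3 A Fractional Packing Scheme

### 3.1 Computation of the Packing Capacity

Fix $w$ and a move $a=(X,\varepsilon)$, and write $g=g_a$ and $\alpha=\alpha(a)$. We compute $\alpha$ by the discrete Newton method, as in [15], but allow a smaller starting value.

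**Search$(a,u)$**

**Input:** A move $a$ and a number $u$ with $\alpha\le u\le\beta(a)$.

**Step 0:** Set $\lambda_0\leftarrow u$ and $j\leftarrow0$.

**Step 1:** Call MINB for $w-\lambda_j\chi_X$ to obtain $B_j$. Put $g_j=g(B_j)$ and $h_j=\lambda_jg_j-s(B_j)$.

**Step 2:** If $h_j\le0$, set $r\leftarrow j$ and return $\lambda_r$ and $B_0,\dots,B_{r-1}$. Otherwise set $\lambda_{j+1}\leftarrow s(B_j)/g_j$, increase $j$ by one, and go to Step 1.

The weight of $B$ in Step 1 differs from $s(B)-\lambda_jg(B)$ by a constant independent of $B$. Thus

$$h_j=\max\{\lambda_jg(B)-s(B)\mid B\in\mathcal B\}.\tag{2}$$

**Lemma 3.1.** *The search terminates with $\lambda_r=\alpha$. For $0\le j\le r-2$, we have $g_j>g_{j+1}\ge1$ and $h_{j+1}g_{j+1}\le h_jg_j/4$.*

*Proof.* If $h_j>0$, then $g_j\ge1$ and $\alpha\le\lambda_{j+1}<\lambda_j$. Since $\mathcal B$ is finite, the search terminates. By (2), $h_r\le0$ implies $\lambda_r\le\alpha$, so $\lambda_r=\alpha$.

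The rest is Radzik's argument [16]. For $j\le r-2$, equation (2) gives

$$h_j\ge\lambda_jg_{j+1}-s(B_{j+1})=h_{j+1}+(\lambda_j-\lambda_{j+1})g_{j+1}=h_{j+1}+\frac{h_j}{g_j}\,g_{j+1}.$$

So the positive numbers $h_{j+1}/h_j$ and $g_{j+1}/g_j$ have sum at most 1. Each is therefore less than 1, and their product is at most $1/4$. □

If $r\ge1$, then $B_{r-1}$ is tight after the move. We call $B_0,\dots,B_{r-2}$ the *leftovers* of the search. After the move, the leftover $B_j$ has slack

$$\sigma_j=s(B_j)-\alpha g_j=g_j(\lambda_{j+1}-\alpha).$$

Both factors decrease with $j$, so $\sigma_0>\sigma_1>\dots>\sigma_{r-2}>0$.

The next lemma places the leftovers at different scales. A *level* is a number $4^z$ with $z\in\mathbb Z$. Levels are used only in the analysis.

**Lemma 3.2.** *The leftovers $B_j$ of one search can be assigned distinct levels $\theta_j$ such that*

$$\sigma_j\le\theta_j<4\kappa^2\sigma_j\qquad\text{and}\qquad\theta_j<\kappa^3u.$$

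*Proof.* Put $q_j=h_jg_j$. For $0\le j\le r-2$, let $\theta_j$ be the least level that is at least $\kappa q_{j+1}$. These levels are distinct by Lemma 3.1.

Write $\Delta=\lambda_{j+1}-\alpha>0$, so that $\sigma_j=g_j\Delta$. Taking $B=B_{r-1}$ in (2) gives $h_{j+1}\ge g_{r-1}\Delta\ge\Delta$. Since $s(B_{j+1})\ge\alpha g_{j+1}$, we also have $h_{j+1}\le g_{j+1}\Delta$. Consequently,

$$\frac{\sigma_j}{\kappa}\le\Delta\le q_{j+1}\le g_{j+1}^2\Delta\le\kappa\sigma_j.$$

As $\kappa q_{j+1}\le\theta_j<4\kappa q_{j+1}$, the first assertion follows. For the second, note that $4\kappa q_{j+1}\le\kappa q_0\le\kappa g_0^2u\le\kappa^3u$. □

### 3.2 Choice of a Move

We next make Lemma 2.1 constructive. Part (i) below is Matsuoka's rule [15]. Part (ii) directs the move at a prescribed cover.

**Lemma 3.3.** *Let $l=\chi_W+\sum_{D\in\mathcal D}\chi_D$.*

(i) *If $\tau(w)>0$, then MINC for $l$ returns an edge $E$ such that $(E,1)$ is admissible.*

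(ii) *Let $P\in\mathcal B$ have $s(P)>0$. If $l(v)=0$ for some $v\in P$, let $a=(\{v\},0)$. Otherwise let $a=(E,1)$, where $E$ is returned by MINC for the nonnegative vector $nl-\chi_P$. In both cases $a$ is admissible and $g_a(P)\ge1$.*

*Proof.* A vertex move at $v$ is admissible exactly when $l(v)=0$. An edge $E$ has $l(E)=|\mathcal D|$ if $(E,1)$ is admissible, and $l(E)\ge|\mathcal D|+1$ otherwise. Together with Lemma 2.1, this proves (i) and the first case of (ii).

In the second case $l\ge1$ on $P$, so $nl-\chi_P\ge\mathbf0$, and no admissible vertex move has positive slope on $P$. By Lemma 2.1, some admissible edge meets $P$ at least twice. Its cost is at most $n|\mathcal D|-2$. An edge that is not admissible costs at least $n(|\mathcal D|+1)-n=n|\mathcal D|$. Hence every minimizer is admissible and meets $P$ at least twice. □

### 3.3 A Packing Algorithm

Besides $w$ and $\mathcal D$, the algorithm maintains a stack $\mathcal S$ of leftovers. The set $W$, the vector $l$ and all slacks refer to the current $w$ and $\mathcal D$. The value $\tau(w)$ is updated by Lemma 2.2, so evaluating a slack needs no oracle call.

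**Fractional Packing with a Stack**

**Input:** Capacities $w\ge\mathbf0$, and Oracles MINC and MINB for an ideal clutter.

**Output:** An optimal fractional packing $y$.

**Step 0 (Initialization).** Call MINB for $w$, and let $\mathcal D$ consist of the returned cover. Set $y\leftarrow\mathbf0$ and let $\mathcal S$ be empty.

**Step 1 (Termination).** If $\tau(w)=0$ and $\mathcal S$ is empty, return $y$.

**Step 2 (Choice of a move).** If $\mathcal S$ is empty, choose $a=(X,\varepsilon)$ by Lemma 3.3(i) and set $u\leftarrow\beta(a)$. Otherwise let $P$ be the top entry of $\mathcal S$, called the *pivot*. Choose $a$ by Lemma 3.3(ii) and set

$$u\leftarrow\min\{\beta(a),\ s(P)/g_a(P)\}.$$

**Step 3 (Packing).** Run Search$(a,u)$ to obtain $\alpha$ and $B_0,\dots,B_{r-1}$. Set $w\leftarrow w-\alpha\chi_X$. If $a$ is an edge move, increase $y_X$ by $\alpha$. If $r\ge1$, add $B_{r-1}$ to $\mathcal D$.

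**Step 4 (Updating the stack).** For $j=0,\dots,r-2$ in this order, push $B_j$ onto $\mathcal S$ if $\sigma_j\le u$. Then, while $\mathcal S$ is nonempty and its top entry is tight, pop that entry and add it to $\mathcal D$. Go to Step 1.

An *iteration* is one execution of Steps 2–4. Step 4 ensures that a pivot always has positive slack, so Lemma 3.3 applies. Moreover $u>0$ and $\alpha(a)\le u\le\beta(a)$. A cover may occur several times as a leftover, and we treat its occurrences as different leftovers.

**Lemma 3.4.** *The algorithm stops after at most $n$ iterations and returns an optimal packing.*

*Proof.* Consider the linear space

$$L=\{(x,t)\in\mathbb R^V\times\mathbb R\mid x(v)=0\ \ (v\in W),\quad x(D)=t\ \ (D\in\mathcal D)\}.$$

After Step 0 we have $\dim L\le n$. Since $W$ and $\mathcal D$ only grow, $L$ only shrinks. At the start of an iteration, admissibility gives $(\chi_X,\varepsilon)\in L$. One of the following then occurs.

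- If $r\ge1$, then $B_{r-1}$ has positive slope and joins $\mathcal D$.
- If $r=0$ and $u=\beta(a)$, then a vertex of $X$ joins $W$.
- If $r=0$ and $u<\beta(a)$, then the pivot becomes tight and nothing is pushed. The pivot has positive slope and joins $\mathcal D$.

In each case $(\chi_X,\varepsilon)\notin L$ afterwards. Thus $\dim L$ decreases in every iteration.

By Lemma 2.2, $w$ stays nonnegative and $\tau(w)+\sum_Ey_E$ stays constant. At termination $\tau(w)=0$. So $y$ is a packing whose value is the initial value of $\tau$. □

Number the iterations $1,\dots,m$, and let $u_i$ be the value of $u$ in iteration $i$. The purpose of the stack is the following property.

**Lemma 3.5.** *Suppose that a leftover had slack $\sigma$ when it was pushed, and that it is on the stack at the start of iteration $k$. Then $u_k\le\sigma$.*

*Proof.* Call the slack of an entry at the time of its push its *key*. Slacks never increase, and the pivot has slope at least 1. Hence, in an iteration with a pivot, $u$ is at most the key of the pivot.

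The entries pushed in an iteration have decreasing keys, all at most $u$. By induction, the keys are therefore nonincreasing from the bottom of the stack to the top. So $u_k$ is at most every key on the stack. □

### 3.4 The Number of Oracle Calls

Let $R$ be the number of iterations with $r\ge1$, and let $\Lambda$ be the total number of leftovers, pushed or not. A search makes $r+1$ calls and has $\max\{r-1,0\}$ leftovers. The total number of calls to MINB is therefore

$$1+m+R+\Lambda.\tag{3}$$

Give each leftover its level $\theta$ from Lemma 3.2. A leftover of iteration $i$ is *high* if $\theta\ge u_i$, and *low* otherwise. The high leftovers of iteration $i$ have distinct levels in $[u_i,\kappa^3u_i)$. Hence the total number of high leftovers is at most

$$R\big(\tfrac32\log\kappa+1\big).\tag{4}$$

A low leftover of iteration $i$ has slack $\sigma\le\theta<u_i$ after that iteration's move, so it is pushed. Since $\sigma>0$ and the stack is empty at termination, it is popped in some iteration $p>i$. We call $\{i+1,\dots,p\}$ its *lifetime*. Put $K=4\kappa^3$.

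**Lemma 3.6.** *Fix a level $\theta$. The lifetimes of the low leftovers of level $\theta$ are pairwise disjoint. Each such lifetime $I$ satisfies*

$$u_k\le\theta\quad\text{for all }k\in I,\qquad\text{and}\qquad\sum_{k\in I}u_k>\frac{\theta}{K}.$$

*Proof.* Let the leftover have slack $\sigma$ when pushed. Lemmas 3.5 and 3.2 give $u_k\le\sigma\le\theta$ for $k\in I$.

During $I$ its slack falls from $\sigma$ to 0. By Lemma 2.2, iteration $k$ lowers it by at most $\kappa u_k$. Thus $\sum_{k\in I}u_k\ge\sigma/\kappa>\theta/(4\kappa^3)$.

Two low leftovers of level $\theta$ come from different iterations, say $i<i'$. As the second is low, $u_{i'}>\theta$. So $i'$ is not in the lifetime of the first. That lifetime is an interval starting at $i+1$, and hence ends before $i'$. □

**Lemma 3.7.** *The number of low leftovers is at most each of*

$$m\big(\tfrac32\log\kappa+\tfrac{10}{3}\big)\qquad\text{and}\qquad\rho\big(\tfrac32\log\kappa+\tfrac12\log n+2\big).$$

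*Moreover, $R\le\rho-1$.*

*Proof.* By Lemma 3.6, the lifetime $I$ of a low leftover of level $\theta$ satisfies

$$\sum_{k\in I}\min\{1,Ku_k/\theta\}\ge1.$$

Sum this over all low leftovers. For each $\theta$, the lifetimes are disjoint and contain only iterations with $u_k\le\theta$. So the number of low leftovers is at most

$$\sum_{k=1}^m\ \sum_{\text{levels }\theta\ge u_k}\min\Big\{1,\frac{Ku_k}{\theta}\Big\}\ \le\ m\sum_{z=0}^\infty\min\{1,K4^{-z}\}\ \le\ m\Big(\lceil\log_4K\rceil+\frac43\Big).$$

Since $\log_4K=1+\frac32\log\kappa$, the first bound follows.

For the other claims, call an iteration *special* if it increases the rank of $\{(\chi_D,-1)\mid D\in\mathcal D\}$. This rank starts at 1, so at most $\rho-1$ iterations are special.

The slope $g_a(B)$ is the inner product of $(\chi_B,-1)$ with $(\chi_X,\varepsilon)$, and it vanishes on $\mathcal D$ at the start of the iteration. Hence an iteration is special whenever it adds a cover of positive slope to $\mathcal D$. This happens if $r\ge1$, which proves $R\le\rho-1$. It also happens in every iteration that pops an entry. Indeed, newly pushed entries are not tight, so the first entry popped must be the pivot.

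Cut the sequence $1,\dots,m$ after each special iteration, obtaining at most $\rho$ nonempty blocks. A lifetime begins just after a special iteration and ends with one, so it is a union of blocks.

Charge each low leftover to a block of its lifetime that contains the largest $u_k$ of that lifetime. If this largest value is $U$ and the leftover has level $\theta$, then Lemma 3.6 gives

$$U\le\theta<KnU.$$

Here $U$ is the largest $u_k$ in the block, so it depends only on the block. By disjointness, a block is charged at most once for each level. It is therefore charged at most $\log_4(Kn)+1$ times, which gives the second bound. □

We can now prove the main result.

**Theorem 3.8.** *For an ideal clutter on $n$ vertices and any nonnegative capacities, the scheme finds an optimal fractional packing with at most $n$ edges of positive multiplicity. It makes at most $n$ calls to* **Oracle MINC** *and at most*

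$$M=\min\{\,n(3\log\kappa+8),\ \ n+4\rho\log(2n)\,\}$$

*calls to* **Oracle MINB**, *and it performs $O(nM)$ further arithmetic operations. For rational capacities, all numbers that occur have polynomial encoding length.*

*Proof.* Each iteration calls MINC at most once and packs at most one edge. Lemma 3.4 thus gives optimality, the bound on the support, and the bound for MINC.

Combine (3), (4) and the first bound of Lemma 3.7, using $R\le m\le n$. The number of calls to MINB is at most

$$1+n\big(3\log\kappa+\tfrac{19}{3}\big)\le n(3\log\kappa+8).$$

Using instead the second bound, together with $R\le\rho-1$ and $\kappa\le n$, it is at most

$$n+\rho\big(3\log\kappa+\tfrac12\log n+4\big)\le n+4\rho\log(2n).$$

If $l$ is updated whenever $W$ or $\mathcal D$ grows, then each iteration, Newton step, push and pop contributes $O(n)$ operations. There are $O(M)$ such events.

Finally, every trial value $\lambda_j$ is a coordinate of the current $w$, or a current slack divided by a positive integer at most $\kappa$. So a common denominator of $w$ and $y$ grows by a factor of at most $\kappa$ per iteration. As $w$ only decreases, all encoding lengths are polynomial. □

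Two features will be useful in Section 4. First, the vectors given to MINC are integral with entries $O(nM)$, whatever the capacities are. Second, we never used minimality of the members of $\mathcal B$. The theorem remains true if $\mathcal B$ is any family of covers that includes all minimal ones, with MINB, $\kappa$ and $\rho$ defined for that family.

### 3.5 A Lower Bound

**Proposition 3.9.** *Let $n=2d\ge4$. Suppose that a deterministic algorithm accesses the clutter only through MINC and MINB, and outputs the edges and multiplicities of an optimal packing for every ideal clutter on $n$ vertices. Then on some instance with $\kappa=1$, its numbers $c_{\mathrm C}$ and $c_{\mathrm B}$ of calls to the two oracles satisfy*

$$c_{\mathrm C}+2c_{\mathrm B}\ge n/2+1.$$

*Proof.* Let $V=\{1,\dots,d\}\times\{0,1\}$, and call the sets $\{(i,0),(i,1)\}$ *pairs*. For $\xi\in\{0,1\}^d$, put $E_\xi=\{(i,\xi_i)\mid 1\le i\le d\}$. Let $\mathcal C$ have all the sets $E_\xi$ as edges, and let $\mathcal C_\xi$ be obtained by removing the single edge $E_\xi$.

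The blocker of $\mathcal C$ consists of the pairs, so $\mathcal C$ has $\kappa=1$. The blocker of $\mathcal C_\xi$ consists of the pairs and $V\setminus E_\xi$. The incidence matrices of these blockers are submatrices of incidence matrices of bipartite graphs, and so are totally unimodular. Hence the blockers are ideal, and so are $\mathcal C$ and all $\mathcal C_\xi$.

Choose a rational $x\in(0,1)^d$ outside the affine hull of every set of at most $d$ points of $\{0,1\}^d$. Set $w(i,1)=x_i$ and $w(i,0)=1-x_i$. An optimal packing in $\mathcal C$ has value 1 and saturates every vertex. It therefore expresses $x$ as a convex combination of points $\xi$, and must use at least $d+1$ edges.

Run the algorithm on $\mathcal C$ and $w$. Say that a call *excludes* $\xi$ if its answer would be invalid for $\mathcal C_\xi$. If $E_\xi$ is used in the output, then some call excludes $\xi$. Otherwise the same run could occur on $\mathcal C_\xi$, and would output a set that is not an edge.

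A call to MINC excludes only the index of the edge that it returns. A call to MINB with vector $c$ and minimum value $\mu$ excludes $\xi$ only if $c(V\setminus E_\xi)<\mu$. If $\xi$ and $\xi'$ differ in at least two coordinates, then $(V\setminus E_\xi)\cup(V\setminus E_{\xi'})$ contains two pairs, so

$$c(V\setminus E_\xi)+c(V\setminus E_{\xi'})\ge2\mu.$$

Thus the points excluded by one call to MINB are pairwise adjacent in the cube, and there are at most two of them. It follows that $c_{\mathrm C}+2c_{\mathrm B}\ge d+1$. □

## 4 Application — Fractional Packing of Dijoins

Let $G=(N,A)$ be a simple digraph that is weakly but not strongly connected. A *dicut* is the set $\delta^-(U)$ of arcs entering a nonempty proper subset $U$ of $N$ that no arc leaves. A *dijoin* is a minimal arc set meeting all dicuts. By the Lucchesi–Younger theorem [14], the minimal dicuts form an ideal clutter, and hence so do the dijoins.

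Matsuoka [15] packs dijoins with $O(|A|)$ minimum cost dijoin computations and $O(|N|^2)$ minimum dicut computations. His total time is $O(|A|^2|N|^2+|A||N|^3\log(|N|^2/|A|))$.

We use the following subroutines.

- A minimum capacity dicut can be found in $O(|A||N|\log(|N|^2/|A|))$ time [12].
- A minimum cost dijoin can be found in $O(|A||N|^2)$ time [8].
- For integral costs at most $C$, a minimum cost dijoin can also be found in $O(\min\{|A|^{1/2},|N|^{2/3}\}\,|A||N|\log(|N|C))$ time [7].

The set returned by either dijoin algorithm can be made minimal in $O(|A||N|)$ further time [15].

**Theorem 4.1.** *For a digraph as above with nonnegative arc capacities, an optimal fractional packing of dijoins can be found with at most $|A|$ minimum cost dijoin computations and at most $|A|+4|N|\log(2|A|)$ minimum dicut computations. The running time is*

$$O\Big(|A|^2|N|\cdot\min\big\{|N|,\ |A|^{1/2}\log|N|,\ |N|^{2/3}\log|N|\big\}\Big).$$

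*Proof.* Take $\mathcal B$ to be the family of all dicuts, as permitted by the remark after Theorem 3.8. The characteristic vector of a dicut $\delta^-(U)$ has value $\chi_U(v')-\chi_U(v)$ on the arc $(v,v')$. It therefore lies in the row space of the node–arc incidence matrix, which has dimension $|N|-1$. Thus $\rho\le|N|$, and Theorem 3.8 gives the numbers of calls.

Since $|N|-1\le|A|\le|N|^2$, the dicut computations and the arithmetic operations take $O(|A|^2|N|\log^2|N|)$ time, which is within the stated bound. The costs given to MINC are polynomially bounded integers. Using the faster of the two dijoin algorithms gives the result. □

When $|A|=O(|N|)$, the time bound is $O(|N|^{7/2}\log|N|)$, compared with $O(|N|^4\log|N|)$ in [15]. Cost scaling alone would not improve the latter bound, because it comes from the dicut computations.

## 5 Conclusions

Choosing each step from the covers left over by earlier searches reduces the amortized number of blocker minimizations per step to $O(1+\log\kappa)$. An optimal fractional packing in any ideal clutter can therefore be found combinatorially with at most $n$ minimizations for the clutter and $O(n\log n)$ for its blocker. A logarithmic gap to the lower bound remains, and we do not know whether $O(n)$ calls suffice for all ideal clutters.
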